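# From a Convex Combination to Utility Guarantees for Noisy Fixed-Point Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the utility theorem of Cyffers, Bellet and Basu for noisy block-coordinate fixed-point iterations. Each block of the update is a convex combination of three vectors, so one use of the convexity of the squared norm yields a linear recursion for the mean-square error. The argument needs no external convergence result, no tuning of the learning rate and no lower bound on the noise. It allows biased errors that depend on the sampled blocks. It improves both the rate and the additive term of the original bound, and the new additive term is attained exactly.

## 1 Introduction

Differentially private training usually proceeds by injecting noise into each step of an optimization method (Bassily et al., 2014; Abadi et al., 2016). Cyffers, Bellet and Basu (2023) observed that many such methods, including private gradient descent and private ADMM, are noisy iterations of an operator $R$ applied to randomly chosen blocks of coordinates. Their main general result, Theorem 1 of their paper, states that when $R$ is a contraction, the iterates approach its fixed point linearly in mean square, up to an additive term. Their proof starts from a theorem of Combettes and Pesquet (2019), solves a quadratic inequality to select a learning rate, and then estimates the resulting constants.

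In this work, we prove that theorem from a single identity. Place the fixed point at the origin, let $\tau$ be the contraction factor, and let $w$ be the perturbation. A step with learning rate $\lambda$ can be written as

$$
u+\lambda\big(R(u)+w-u\big)=(1-\lambda)\,u+\lambda\tau\,\frac{R(u)}{\tau}+\lambda(1-\tau)\,\frac{w}{1-\tau}. \tag{1}
$$

The three weights sum to one, and the first two vectors have norm at most $\|u\|$. Skipping a block amounts to setting $\lambda=0$ on that block. Since the weights are affine in $\lambda$, they can be averaged directly over the choice of blocks.

The complete proof is in Appendix A. We treat the utility theorem only, and do not revisit the privacy analysis of Cyffers et al. or their specializations to ADMM.

## 2 Related Work

We focus on analyses of perturbed contractions and on the origin of the tools we use.

**Randomized block-coordinate iterations.** Averaging the squared distance block by block over the random activations is a technique we take from Iutzeler et al. (2013), Combettes and Pesquet (2015) and Bianchi et al. (2016). Combettes and Pesquet (2019) obtained mean-square rates in the presence of summable errors. They expand the square and control the cross term through $2\|x\|\le\|x\|^2+1$, which makes their contraction factor depend on the noise level. This is harmless for vanishing errors. With persistent noise the factor can exceed one, and most of the proof of Cyffers et al. (2023) is spent dealing with this.

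**Contractions with persistent noise.** The closest short result we know is Proposition 1 of Bastianello et al. (2024b), restated as Lemma 4 of Bastianello et al. (2024a). In that form, it bounds the mean distance to the fixed point for i.i.d. errors that are independent of the activations. Loizou and Richtárik (2019, Theorem 1) give a similar first-moment bound for randomized linear solvers. Such bounds do not control the mean square. The noisy contraction theorem of Larsson and Michelusi (2025) does, but it concerns conditionally centered noise and has no block sampling. Remark 3 compares our proof with the natural mean-square adaptation of the first-moment bounds.

**Weighted convexity inequalities.** The inequality $\|x+y\|^2\le\|x\|^2/\tau+\|y\|^2/(1-\tau)$ is classical. Using it with $\tau$ equal to a contraction factor is routine in the analysis of adaptive networks (see, e.g., Sayed, 2014), and we claim no novelty for this device. *Our contribution is to apply it inside each block, with the random activation included in the weights, so that one inequality handles relaxation, sampling and noise together.*

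## 3 Background

This section fixes the model and recalls the statement to be proved.

### 3.1 Noisy Fixed-Point Iterations

Split the coordinates of $\mathbb R^p$ into $B$ blocks, so that $\|u\|^2=\sum_{b=1}^B\|u_b\|^2$. Given an operator $R=(R_1,\dots,R_B)$ on $\mathbb R^p$, a starting point $u_0$ and a learning rate $\lambda\in(0,1]$, Algorithm 1 of Cyffers et al. (2023) computes

$$
u_{k+1,b}=u_{k,b}+\rho_{k,b}\,\lambda\big(R_b(u_k)+e_{k,b}+\eta_{k+1,b}-u_{k,b}\big). \tag{2}
$$

Here $\rho_k\in\{0,1\}^B$ marks the active blocks, $e_k$ is an evaluation error, and $\eta_{k+1}\sim\mathcal N(0,\sigma^2I_p)$ is the privacy noise.

Let $(\mathcal F_k)$ be a filtration to which $(u_k)$ is adapted, and write $\mathbb E_0\triangleq\mathbb E(\,\cdot\mid\mathcal F_0)$. For a deterministic $u_0$ and the filtration generated by the iterates, $\mathbb E_0$ is the ordinary expectation.

**Assumption 1 (Standing hypotheses).** For all $k\ge0$:

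- (a) $R$ is $\tau$-Lipschitz for some $\tau\in[0,1)$, with fixed point $u^*$.
- (b) $\rho_k$ is independent of $\mathcal F_k$, and $\mathbb P[\rho_{k,b}=1]=q\in(0,1]$ for every $b$.
- (c) $\mathbb E_0\|e_k\|^2\le\zeta^2$ and $\mathbb E_0\|\eta_{k+1}\|^2\le p\sigma^2$.

This adds nothing to the setting of Cyffers et al. The independence in (b) is condition [c] of their Appendix A.1. It cannot be dropped, since taking $\rho_k=\rho_0$ for all $k$ keeps the mean-square error at or above $(1-q)\|u_0-u^*\|^2$. Their condition [b] bounds second moments conditionally on $\mathcal F_k$, whereas we condition only on $\mathcal F_0$. Activations of different blocks may be correlated, and $e_k$ may be biased and depend on $u_k$, $\rho_k$ and $\eta_{k+1}$.

### 3.2 The Utility Theorem

Throughout, $D\triangleq\|u_0-u^*\|^2$.

**Theorem 1 (Cyffers et al., 2023, Theorem 1).** *Under Assumption 1, and if $\sigma^2>1-\tau$, some $\lambda\in(0,1]$ ensures that for all $k\ge 0$,*

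$$
\mathbb E_0\|u_{k+1}-u^*\|^2\le\Big(1-\frac{q^2(1-\tau)}{8}\Big)^kD+8\left(\frac{\sqrt p\,\sigma+\zeta}{\sqrt q\,(1-\tau)}+\frac{p\sigma^2+\zeta^2}{q^3(1-\tau)^3}\right).
$$

## 4 A Direct Utility Analysis

We now state the bound that identity (1) produces, and compare the argument with earlier ones.

### 4.1 Main Result

Let $w_k\triangleq e_k+\eta_{k+1}$ be the total perturbation, and let $S$ be any constant such that $\mathbb E_0\|w_k\|^2\le S$ for all $k$.

**Theorem 2 (Utility for every learning rate).** *Under Assumption 1, let $\lambda\in(0,1]$ and $\chi\triangleq1-q\lambda(1-\tau)$. Then for all $k\ge0$,*

$$
\mathbb E_0\|u_k-u^*\|^2\le\chi^kD+(1-\chi^k)\,\frac{S}{q(1-\tau)^2}. \tag{3}
$$

*In particular, the conclusion of Theorem 1 holds for every $\lambda\in[q/8,1]$ and every $\sigma\ge0$.*

*Sketch of proof.* Write (1) on block $b$ with $\lambda\rho_{k,b}$ in place of $\lambda$, and use the convexity of $\|\cdot\|^2$. Taking expectations and summing over the blocks gives an affine recursion with slope $\chi$. Appendix A gives every step. ∎

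With $\lambda=1$, the contraction factor improves from $1-q^2(1-\tau)/8$ to $1-q(1-\tau)$. The additive term scales as $q^{-1}(1-\tau)^{-2}$ instead of $q^{-3}(1-\tau)^{-3}$, and the part that is linear in $\sigma$ and $\zeta$ disappears.

### 4.2 Comparison with Existing Arguments

**Remark 1 (What is no longer needed).** Our factor $\chi$ does not involve the noise and lies in $[0,1)$ for every admissible $\lambda$. This removes the learning-rate lemma of Cyffers et al., their upper and lower estimates of the contraction factor, and their lower bound on the noise. The theorem of Combettes and Pesquet (2019) is not used either.

**Remark 2 (The original learning rate).** Step 2 of the proof in Cyffers et al. (2023, Appendix A.2) sets

$$
\lambda=\frac{1}{1-\sqrt{1-q(1-\tau)}}\Big(1-\frac{q}{2(1+c)}\Big)
$$

for a certain $c>0$. The second factor exceeds $1/2$, and the first is at least $2$ whenever $q(1-\tau)\le3/4$. In that regime $\lambda>1$, which is outside the range allowed by Theorem 1 and by Combettes and Pesquet. Theorem 2 closes this gap and confirms Theorem 1 as stated.

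**Remark 3 (The triangle-inequality route).** For $\lambda=1$, one can also reach Theorem 1 through a mean-square analogue of the bound of Bastianello et al. (2024b). One first shows that the noiseless randomized step contracts in $L^2$ by $\theta=\sqrt{1-q+q\tau^2}$. One then adds the perturbation by Minkowski's inequality, solves the recursion, squares the result and bounds $1-\theta$ from below. The limiting term is $S/(1-\theta)^2$, of order $S/(q^2(1-\tau)^2)$. Our proof needs neither the intermediate iterate nor the passage through square roots, and it saves a factor of order $1/q$.

## 5 Tightness of the Utility Bound

Cyffers et al. note that their factor $(1-\tau)^{-3}$ is not tight. The next two results determine the correct dependence. They are proved in Appendix B and play no role in the proof of Theorem 1.

### 5.1 Arbitrary Perturbations

**Proposition 1 (Equality case).** *For all $q,\lambda\in(0,1]$, $\tau\in[0,1)$ and $\zeta\ge0$, there is an instance of Assumption 1 with $\sigma=0$ and $S=\zeta^2$ for which (3) is an equality at every $k$.*

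Thus the term $S/(q(1-\tau)^2)$ cannot be reduced in general, even by a constant factor.

### 5.2 Independent Privacy Noise

In practice the privacy noise is drawn afresh at each step. It then costs less than an arbitrary error of the same size.

**Proposition 2 (Fresh Gaussian noise).** *Under Assumption 1, suppose that each $\eta_{k+1}$ is independent of the $\sigma$-algebra generated by $\mathcal F_k$, $\rho_k$ and $e_k$. Then for all $\lambda\in(0,1]$ and $k\ge0$,*

$$
\mathbb E_0\|u_k-u^*\|^2\le\chi^kD+\frac{\zeta^2}{q(1-\tau)^2}+\frac{\lambda p\sigma^2}{1-\tau}. \tag{4}
$$

*For all values of $p,q,\lambda,\tau,\sigma,\zeta$, there is an instance whose mean-square error converges to at least half the sum of the last two terms.*

## 6 Conclusion

We have shown that the utility theorem for noisy fixed-point iterations follows from one convexity inequality applied block by block. The resulting bound holds for every learning rate in $(0,1]$, and its additive term is optimal. The argument relies on the positive weight $1-\tau$ that (1) assigns to the perturbation, so it does not cover operators that are only non-expansive.

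## Appendix A. Proof of Theorems 1 and 2

Translate the space so that $u^*=0$. By (a), we can write $R(u_k)=\tau v_k$ with $\|v_k\|\le\|u_k\|$, taking $v_k=0$ if $\tau=0$.

**Step 1: Convexity.** Fix $k$ and set $t_b\triangleq\lambda\rho_{k,b}\in[0,1]$. The update (2) reads

$$
u_{k+1,b}=(1-t_b)\,u_{k,b}+t_b\tau\,v_{k,b}+t_b(1-\tau)\,\frac{w_{k,b}}{1-\tau}.
$$

This is a convex combination. By the convexity of $\|\cdot\|^2$, and using $t_b\le\lambda$ in the last term,

$$
\|u_{k+1,b}\|^2\le(1-t_b)\|u_{k,b}\|^2+t_b\tau\|v_{k,b}\|^2+\frac{\lambda}{1-\tau}\|w_{k,b}\|^2. \tag{5}
$$

**Step 2: Averaging.** The vectors $u_k$ and $v_k$ are $\mathcal F_k$-measurable, and $\mathbb E(t_b\mid\mathcal F_k)=q\lambda$ by (b). Apply $\mathbb E_0$ to (5), conditioning first on $\mathcal F_k$. Then sum over $b$ and use $\|v_k\|\le\|u_k\|$. With $a_k\triangleq\mathbb E_0\|u_k\|^2$, this gives

$$
a_{k+1}\le(1-q\lambda+q\lambda\tau)\,a_k+\frac{\lambda S}{1-\tau}=\chi\,a_k+(1-\chi)\,\frac{S}{q(1-\tau)^2}. \tag{6}
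$$

Since $a_0=D$, induction yields (3).

**Step 3: Recovering Theorem 1.** By (c) and $\|e+\eta\|^2\le2\|e\|^2+2\|\eta\|^2$, we may take $S=2(p\sigma^2+\zeta^2)$. For any $\lambda\in[q/8,1]$, for instance $\lambda=1$, we have

$$
\chi^{k+1}\le\Big(1-\frac{q^2(1-\tau)}{8}\Big)^k
\qquad\text{and}\qquad
\frac{S}{q(1-\tau)^2}\le\frac{8(p\sigma^2+\zeta^2)}{q^3(1-\tau)^3}.
$$

Hence (3) at index $k+1$ implies the bound of Theorem 1. ∎

## Appendix B. Proofs of the Tightness Results

### B.1 Proof of Proposition 1

Take $R(u)=\tau u$, $\sigma=0$, i.i.d. activation vectors with marginals $q$, and the filtration generated by the iterates. Choose a deterministic $u_0$ and errors $e_k$ such that

$$
\|u_0\|^2=\frac{\zeta^2}{q(1-\tau)^2},\qquad e_{k,b}=\rho_{k,b}(1-\tau)\,u_{0,b}.
$$

Then $\mathbb E\|e_k\|^2=q(1-\tau)^2\|u_0\|^2=\zeta^2$. If $u_k=u_0$, every active block satisfies $R_b(u_k)+e_{k,b}=u_{k,b}$, so $u_{k+1}=u_0$. The iterates therefore never move, and both sides of (3) equal $\|u_0\|^2$. ∎

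### B.2 Proof of Proposition 2

**Step 1: Upper bound.** Keep the notation of Appendix A. Write $u_{k+1,b}=y_b+t_b\eta_{k+1,b}$, where $y$ is the update from $u_k$ with perturbation $e_k$ alone. The derivation of (6) gives

$$
\mathbb E_0\|y\|^2\le\chi a_k+\frac{\lambda\zeta^2}{1-\tau}.
$$

Given $\mathcal F_k$, $\rho_k$ and $e_k$, the vector $y$ and the weights $t_b$ are fixed, while $\eta_{k+1}$ is centered with covariance $\sigma^2I_p$. Therefore

$$
a_{k+1}=\mathbb E_0\|y\|^2+q\lambda^2p\sigma^2\le\chi a_k+(1-\chi)\left(\frac{\zeta^2}{q(1-\tau)^2}+\frac{\lambda p\sigma^2}{1-\tau}\right),
$$

and (4) follows by induction.

**Step 2: Lower bound.** Add independent Gaussian noise to the instance of Appendix B.1. Set $d_k\triangleq u_k-u_0$ and $\delta\triangleq\lambda(1-\tau)\in(0,1]$. Then $d_0=0$ and

$$
d_{k+1,b}=(1-\delta\rho_{k,b})\,d_{k,b}+\lambda\rho_{k,b}\,\eta_{k+1,b}.
$$

By independence, $\mathbb E\,d_k=0$ for all $k$, and

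$$
\mathbb E\|d_{k+1}\|^2=\big(1-q\delta(2-\delta)\big)\,\mathbb E\|d_k\|^2+q\lambda^2p\sigma^2.
$$

Consequently, as $k\to\infty$,

$$
\mathbb E\|u_k\|^2=\|u_0\|^2+\mathbb E\|d_k\|^2\longrightarrow\frac{\zeta^2}{q(1-\tau)^2}+\frac{1}{2-\delta}\cdot\frac{\lambda p\sigma^2}{1-\tau}.
$$

Since $1/(2-\delta)\ge1/2$, this proves the claim. ∎
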